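# Minimal Completion Time for Sample-Optimal LLM-Enabled Virtual Screening

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Fan, and Hong (2024) showed that $m$ good alternatives out of $k$ can be selected and ranked with $O(k)$ queries to a large language model (LLM), and they proposed asynchronous queries to save time. We determine how much time any algorithm can save. When queries are answered in rounds, a linear budget is known to require about $\log^* k$ rounds. We show that random response times may remove this barrier. If response times have distribution function $F$ and are independent of the responses, a linear budget is compatible with a fixed deadline if and only if $\int_0^1\log^*(1/F(t))\,dt<\infty$. In that case every positive deadline $T$ can be met, and it scales the optimal error exponent by $F(T)$. Otherwise, we find the minimal time up to an additive constant. We then let response times depend on the responses and find an abrupt transition. Below an explicit level of dependence, the same criterion holds. From that level on, the minimal time is asymptotically $\log^*k$ times an explicit quantile of $F$. The lower bounds cover all adaptive asynchronous algorithms.

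> "Remember that time is money." (Benjamin Franklin, 1748)

## 1. Introduction

Virtual screening replaces a panel of human evaluators with an LLM. A decision maker who faces $k$ product designs or job applications queries the model repeatedly, treats its answers as noisy observations, and shortlists the best $m$ alternatives. Because queries are billed, the first concern is their number. Li, Fan, and Hong (2024) proved that their explore-first top-$m$ greedy (EFG-$m$) algorithm needs only a budget linear in $k$, a property called sample optimality. The algorithm also ranks the shortlist at no extra asymptotic cost.

A second concern is time. EFG-$m$ runs a number of greedy rounds proportional to $k$, and each round waits for its predecessor. An LLM service, however, accepts many queries at once and answers each after a random delay. Li et al. therefore proposed an asynchronous variant, EFG-$M^{++}$, and tested it with up to 40 workers and uniformly distributed response times. Their evidence is numerical, and it leaves a basic question open: *If any number of queries may be outstanding, how soon can a sample-optimal algorithm finish?*

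Work on batched selection suggests that no fixed deadline can be met, because a linear budget forces the number of rounds to grow with $k$. But a round need not take a fixed time. Once few alternatives remain, an algorithm can send many more queries than it needs and use only the earliest answers. Later rounds then become shorter, and arbitrarily many may fit into a bounded interval.

Two things can spoil this plan. Fast answers may be too rare. They may also be unrepresentative, as when a model scores a design differently after reasoning at length. We find the limit imposed by each.

### 1.1. Our Contributions

First, we characterize the deadlines that are compatible with a linear budget (Theorem 1). The answer is a sum of extreme lower quantiles of the response-time distribution $F$. If the sum converges, as it does for uniform, exponential, and lognormal response times, screening and ranking can be completed by any positive deadline. If it diverges, it gives the minimal time up to an additive constant.

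Second, we determine how much dependence between a response and its delay this conclusion tolerates. Let $\delta$ be the indifference-zone parameter, let $\sigma^2$ bound the variances, and put $\omega=2\Phi(-\delta/(2\sigma))$. Theorem 1 holds if the value of a response can raise its chance of arriving by any given time by at most a fixed factor below $1/\omega$. At that factor the minimal time jumps to $(F^{-1}(\omega)+o(1))\log^*k$, and stronger dependence leaves this leading term unchanged (Theorem 2).

Third, we price a fixed deadline under independence. In the convergent case we find the optimal error exponent (Theorem 3). When response times have a positive minimum, we find the limiting optimal success probability on the critical budget scale (Theorem 4).

The upper bounds include ranking and allow any number of good alternatives. The lower bounds hold for screening alone, on slippage configurations with exactly $m$ good alternatives.

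### 1.2. Literature Review

Sample optimality is studied by Zhong and Hong (2022) and Li et al. (2025) for selecting the best alternative, and by Li et al. (2024) for subsets. The order $k\delta^{-2}\log(m/\alpha)$ is optimal for error probability $\alpha$ (Kalyanakrishnan et al. 2012).

The closest results count rounds. Agarwal et al. (2017) established the iterated-logarithm trade-off between rounds and samples, including the $\log^*k$ barrier. Jin et al. (2019) treated approximate top-$m$ selection, and Thananjeyan et al. (2021) gave instance-dependent bounds. Peng and Yang (2026) obtain related batch trade-offs in a structured model. For constant response times, Theorem 1 recovers the known barrier. Our contribution concerns random response times, for which a bound on rounds does not bound time. Grover et al. (2018) study delayed feedback with limited parallelism, and Han (2026) studies regret under reward-dependent delays.

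We borrow several ideas:

- Tower-like elimination schedules come from Agarwal et al. (2017), and hedging against delay with duplicate requests is described by Dean and Barroso (2013).
- Hassidim et al. (2020) retain a random subset in case the best alternative is crowded out. They also obtain the constant $2\sigma^2/\delta^2$ for $m=1$ without a deadline.
- Our series has the form of the explosion criterion of Amini et al. (2013) for branching random walks.
- The bias of early-finishing replications is well known (Glynn and Heidelberger 1991, Luo et al. 2015). We treat it with quantile bounds in the spirit of Manski (2003), a sensitivity parameter like that of Rosenbaum (2002), and an overlap construction familiar from missing-data theory (Ma et al. 2024).
- The change-of-measure inequalities are standard (Mannor and Tsitsiklis 2004, Kaufmann et al. 2016).

Section 2 states the problem. Sections 3 and 4 develop the algorithm and the lower bound, and Section 5 combines them. Section 6 prices fixed deadlines, and Section 7 concludes. Proofs are in the e-companion.

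## 2. Problem Statement

### 2.1. Virtual Screening with Response Times

Fix $m\ge1$, $\delta>0$, and $\sigma>0$. The alternatives $\mathcal K=\{1,\dots,k\}$ have unknown means $\mu_i$, of which $\mu_{[m]}$ is the $m$th largest. The $l$th query issued to alternative $i$ returns the value $X_{il}$ after a delay $D_{il}$.

**Assumption 1.** The pairs $(X_{il},D_{il})$ are independent, and for each $i$ they are identically distributed. Moreover, $X_{il}\sim\mathrm{Normal}(\mu_i,\sigma_i^2)$ with $0<\sigma_i\le\sigma$, and $D_{il}$ has a fixed distribution function $F$ with $F(0)=0$.

**Assumption 2.** For a given $\Gamma\in[1,\infty]$, all $i$, all $t$, and all Borel sets $A$,
$$\Pr\{X_{il}\in A,\ D_{il}\le t\}\le\Gamma\,F(t)\Pr\{X_{il}\in A\}.$$

Applying the inequality to $A$ and its complement shows that $\Gamma=1$ means independence. By convention, $\Gamma=\infty$ imposes no restriction. An *instance* is any collection of joint distributions satisfying both assumptions.

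An algorithm knows $F,\Gamma,\sigma,\delta$. At any time it may issue any number of queries, using private randomness and the history observed so far. It issues at most $B$ queries in every run, whether or not their answers arrive in time. At the deadline $T$ it outputs an ordered list of $m$ distinct alternatives, whose underlying set is $\mathcal S$.

### 2.2. Sample Optimality and Consistency under a Deadline

We use the criteria of Li et al. (2024). Alternative $i$ is *good* if $\mu_i\ge\mu_{[m]}-\delta$. The probability of good screening, PGS, is the probability that all listed alternatives are good. The probability of good screening and ranking, PGSR, also requires that $i$ precede $j$ whenever both are listed and $\mu_i-\mu_j\ge\delta$. Define
$$\mathrm{PGS}^*(k,B,T)=\sup_{\text{algorithms}}\ \inf_{\text{instances}}\mathrm{PGS},$$
and define $\mathrm{PGSR}^*$ in the same way.

**Definition 1.** Deadlines $(T_k)$ *admit sample optimality* if $\liminf_k\mathrm{PGS}^*(k,ck,T_k)>0$ for some $c$.

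**Definition 2.** Deadlines $(T_k)$ *admit consistency* if, for every $\alpha\in(0,1)$, there is a $c$ such that $\liminf_k\mathrm{PGSR}^*(k,ck,T_k)\ge1-\alpha$.

For $0<p<1$, let $Q(p)=\inf\{t:F(t)\ge p\}$. Then $Q(p)>0$, and $Q(p)\le t$ if and only if $p\le F(t)$. Let $w_0=1$, $w_{r+1}=e^{w_r}$, and $\log^*x=\min\{r\ge0:w_r\ge x\}$. With $\Phi$ the standard normal distribution function, put
$$\Lambda_s(k)=\sum_{r=s}^{\log^*k}Q(1/w_r)\quad(s\ge1),\qquad \omega=2\Phi\Big(-\frac{\delta}{2\sigma}\Big),\qquad u=\frac{2\sigma^2}{\delta^2}.$$

## 3. Algorithm Design and Performance Analysis

### 3.1. What Early Responses Reveal

A *$(b,t)$-batch* sends $b$ simultaneous queries to one alternative and keeps the values that arrive within time $t$. Given which queries arrive, these values are independent with distribution function
$$G_{i,t}(x)=\Pr\{X_{il}\le x\mid D_{il}\le t\}.$$
For $\zeta>0$, call the timeout $t$ *$\zeta$-separating* if $F(t)>0$ and, for every alternative in every instance,
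$$G_{i,t}(\mu_i-\delta/2)\le\tfrac12-\zeta,\qquad G_{i,t}(\mu_i+\delta/2)\ge\tfrac12+\zeta .$$
Each of the two normal tails has probability at most $\omega/2$. Conditioning on arrival multiplies it by at most $\min\{\Gamma,1/F(t)\}$. This gives the following observation.

**Observation 1.** If $F(t)>0$ and $\zeta=\frac12\big(1-\omega\min\{\Gamma,1/F(t)\}\big)>0$, then $t$ is $\zeta$-separating.

Let $\hat G$ be the empirical distribution function of the kept values, and let $\hat G^{-1}(v)=\inf\{x:\hat G(x)\ge v\}$. The *low score* of the batch is $\hat G^{-1}((1-\zeta)/2)$, and its *high score* is $\hat G^{-1}((1+\zeta)/2)$. If nothing arrives, all quantiles are set to zero.

### 3.2. Hedged Elimination with an Audit

Algorithm 1 eliminates alternatives with ever larger batches. Under dependence, each timeout introduces its own bias, and plain elimination could accumulate these biases over the stages. We therefore nominate $m$ random survivors at every stage. At the end, each nominee is audited with the timeout under which it was nominated.

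**Algorithm 1: Hedged Elimination with Audit (HEA).**

*Input:* $\zeta>0$, $L>0$, an integer $s\ge1$, and timeouts $t_s,t_{s+1},\dots$.

1. Let $\bar r$ be the least $r\ge s$ with $w_{r+1}^3\ge k$. Set $A_s=\mathcal K$, $k_s=k$, and
$$b_r=\big\lceil4\zeta^{-2}w_r(L+4w_r)\big\rceil,\qquad k_{r+1}=\max\{m,\lceil k/w_{r+1}^3\rceil\}.$$
2. *Elimination phase.* For $r=s,\dots,\bar r$, send a $(b_r,t_r)$-batch to all members of $A_r$ simultaneously. Let $A_{r+1}$ contain the $k_{r+1}$ members with the largest low scores. Nominate a uniformly random $m$-subset $C_r$ of $A_{r+1}$.
3. *Audit phase.* Simultaneously for all $r$ and all $i\in C_r$, send a fresh $(b_r,t_r)$-batch to $i$. Let $Z_i$ be the largest high score that nominee $i$ obtains in this phase.

*Output:* the $m$ nominees with the largest $Z_i$, in decreasing order.

**Proposition 1.** *Suppose that $k>\max\{w_s,4m\}^3$ and that each $t_r$ is $\zeta$-separating with $F(t_r)\ge1/w_r$. Then HEA has $\mathrm{PGSR}\ge1-me^{-L}$ on every instance. It issues at most $16\zeta^{-2}w_s^2(L+5)k$ queries and finishes by time*
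$$\sum_{r=s}^{\bar r}t_r+\max_{s\le r\le\bar r}t_r,\qquad\text{where }\bar r<\log^*k.$$

The proof is in EC.1.

**Remark 1.** Suppose that only $q$ queries may be outstanding and that a query can be abandoned at its timeout. Running the batches in waves of $q$ queries adds at most $(B/q)\max_rt_r$ to the time. A number of workers proportional to $k$ therefore costs only an additive constant.

## 4. A Lower Bound for Asynchronous Algorithms

### 4.1. Hard Instances

Let $f_0$ and $f_1$ be the normal densities with variance $\sigma^2$ and means $0$ and $\delta$. Their overlap is $\int\min\{f_0,f_1\}=\omega$. Fix $\theta\in[0,\omega)$ and define the densities
$$h=\frac{\min\{f_0,f_1\}}{\omega},\qquad g_j=\frac{f_j-\theta h}{1-\theta}\quad(j=0,1).$$
A *planted set* $\Pi$ of $m$ alternatives has type 1, and the others have type 0. A query to an alternative of type $j$ draws a uniform variable $U$ on $(0,1)$ and has delay $Q(U)$. If $U\le\theta$, the response is *blank* and its value has density $h$. Otherwise it is *informative* and its value has density $g_j$. The marginal density of the value is thus $f_j$. Write $P_\Pi$ for the resulting law.

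**Lemma 1.** *Suppose that $\theta=0$ or $\Gamma\ge1/\omega$. Then, for every algorithm and every $\Pi$, the worst-case PGS is at most $P_\Pi\{\mathcal S=\Pi\}$.*

Let $\ell=\log(g_1/g_0)$. Since $(1-\theta/\omega)f_j\le(1-\theta)g_j\le f_j$, the function $\ell$ differs from $\log(f_1/f_0)$ by a bounded amount, and $J=\int|\ell|g_1$ is finite. For independent $Y_1,Y_2,\dots$ with density $g_1$, define
$$\psi(n,x)=\Pr\{\ell(Y_1)+\dots+\ell(Y_n)>x\}.$$
Then $\psi(0,0)=0$, and Markov's inequality gives $\psi(n,x)\le Jn/x$ for $x>0$.

### 4.2. A Level-Crossing Framework

Choose $\Pi$ uniformly, choose $I$ uniformly from $\Pi$, and write $\mathbb P$ for the joint law. Let $N_i(t)$ count the queries issued to $i$ by time $t$, and let $R_i(t)$ count its informative responses received by then. Define
$$E_i(n,N)=\{R_i(t)\le n\text{ and }N_i(t)>N\text{ for some }t\le T\},\qquad S_i(n)=\{R_i(T)\le n,\ i\in\mathcal S\}.$$
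These events say that the algorithm favors $i$ before it has much evidence about $i$.

**Lemma 2.** *With $k'=k-m+1$, for all integers $n\ge0$ and $N\ge1$ and all $x\ge0$,*
$$\mathbb P(E_I(n,N))\le\psi(n,x)+\frac{e^xB}{Nk'},\qquad \mathbb P(S_I(n))\le\psi(n,x)+\frac{e^xm}{k'}.$$

An asynchronous algorithm has no rounds to count. We instead follow the times at which $N_I$ crosses the levels $\sqrt{w_r}$. Two arguments outline the proof.

**Argument 1.** By Lemma 2, the number of queries is unlikely to cross a level before the number of informative responses has crossed the preceding level. Hence some query must be both issued and answered between consecutive crossings.

**Argument 2.** Among the first $\sqrt{w_r}$ queries to $I$, an informative response faster than $Q(\theta+1/w_r)$ is unlikely.

Adding up the resulting waiting times gives the following bound. It is proved, with the two lemmas, in EC.2.

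**Proposition 2.** *Fix $\theta\in[0,\omega)$, $c>0$, and $\varepsilon>0$. There is an $s$ such that, for all large $k$, every algorithm with*
$$B\le ck,\qquad T<\sum_{r=s}^{\log^*k-2}Q(\theta+1/w_r)$$
*has $\mathbb P\{\mathcal S=\Pi\}\le\varepsilon$.*

## 5. The Minimal Completion Time

### 5.1. Independence and Weak Dependence

If $\Gamma<1/\omega$, every timeout with $F(t)>0$ is separating with a common $\zeta$. The two propositions then match. The results of this section are proved in EC.3.

**Theorem 1.** *Let $1\le\Gamma<1/\omega$. For any $F$ and any positive deadlines $(T_k)$, the following are equivalent.*

1. *The deadlines admit sample optimality.*
2. *The deadlines admit consistency.*
3. *There is an $s\ge1$ such that $T_k\ge\Lambda_s(k)$ for all large $k$.*

Call $F$ *explosive* if $\sum_{r\ge1}Q(1/w_r)<\infty$, and set $\log^*(1/0)=\infty$.

**Corollary 1.** *The distribution $F$ is explosive if and only if*
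$$\int_0^1\log^*\frac1{F(t)}\,dt<\infty .$$
*Let $\Gamma<1/\omega$. If $F$ is explosive, every fixed deadline $T>0$ admits consistency. If it is not, then $\Lambda_1(k)\to\infty$, and $(T_k)$ admits sample optimality if and only if $T_k\ge\Lambda_1(k)-O(1)$.*

Only the extreme left tail of $F$ matters. A distribution with $F(t)=\exp(-e^{1/t})$ near zero is still explosive. Uniform response times on $[a,a']$ with $a>0$ give minimal time $a\log^*k+O(1)$, however large $a'$ is. Intermediate rates also occur: if $Q(1/w_r)=1/r$, the minimal time is $\log\log^*k+O(1)$.

### 5.2. Strong Dependence

Once $\Gamma$ reaches $1/\omega$, the instances with blank responses become admissible, and the fastest answers may carry no information.

**Theorem 2.** *Let $1/\omega\le\Gamma\le\infty$, let $Q$ be continuous at $\omega$, and fix $\eta\in(0,1)$.*

1. *If $T_k\le(1-\eta)Q(\omega)\log^*k$, then $\mathrm{PGS}^*(k,ck,T_k)\to0$ for every $c$.*
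2. *The deadlines $T_k=(1+\eta)Q(\omega)\log^*k$ admit consistency.*
3. *If $T<Q(\omega)$, then $\mathrm{PGS}^*(k,B,T)\le1/\binom km$ for every finite $B$.*

For illustration, the parallel experiment of Li et al. (2024) has $\delta=0.1$, $\sigma=1$, and response times uniform on $(0,1)$ milliseconds. Here $\omega\approx0.960$ and $1/\omega\approx1.0415$. With $\Gamma=1.04$, every positive deadline admits consistency. With $\Gamma=1.05$, a linear budget needs about $0.96\log^*k$ milliseconds as $k\to\infty$. Before $0.96$ milliseconds, no budget beats a random guess in the worst case.

## 6. The Price of a Fixed Deadline

Theorem 1 does not say how the budget per alternative depends on the deadline. We now answer this for independent response times. The proofs are in EC.4.

### 6.1. Explosive Response Times

**Theorem 3.** *Let $\Gamma=1$, let $F$ be explosive, and let $T>0$ be a continuity point of $F$. Then*
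$$e^{-cF(T)/u}\le\liminf_{k}\big[1-\mathrm{PGS}^*(k,ck,T)\big]\le\limsup_k\big[1-\mathrm{PGSR}^*(k,ck,T)\big]\le m\,e^{-(1-o(1))cF(T)/u},$$
*where $o(1)$ refers to $c\to\infty$ and does not depend on $m$.*

The least budget per alternative for error probability $\alpha\to0$ is therefore
$$(1+o(1))\,\frac{2\sigma^2}{\delta^2F(T)}\log\frac1\alpha .$$
To first order, the only cost of the deadline is that some of the initial queries are answered too late.

Theorem 2 of Li et al. (2024) uses $8\sigma^2\delta^{-2}\log(2m/\alpha)$ exploration queries per alternative. For small $\alpha$ and large $k$, this same budget suffices for screening and ranking whenever $F(T)>1/4$. Thus their linearly many greedy rounds can be replaced by a deadline just beyond the first quartile of a single response time.

### 6.2. Response Times with a Positive Minimum

Suppose now that $a=\inf\{t:F(t)>0\}$ is positive. Write $\log^{(d)}$ for the $d$-fold iterated logarithm.

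**Theorem 4.** *Let $\Gamma=1$ and $da<T<(d+1)a$ for an integer $d\ge1$. Suppose that $F$ is continuous at $T'=T-(d-1)a$. For $\beta>0$ and $B=\beta k\log^{(d)}k$,*
$$\lim_k\mathrm{PGS}^*(k,B,T)=\lim_k\mathrm{PGSR}^*(k,B,T)=\min\Big\{1,\ \frac{\beta\delta^2F(T')}{2\sigma^2}\Big\}^m .$$

The optimal schedule has $d$ stages. It gives almost all the spare time to the first stage and runs each later stage in a time close to $a$.

## 7. Concluding Remarks

We have determined how far concurrency can shorten sample-optimal screening. Under weak dependence, the answer is governed by the extreme lower quantiles of the response time, and it is often bounded in $k$. Under strong dependence, it is governed by the single quantile $Q(\omega)$. In both regimes, the ranking requirement leaves the answer unchanged.

Since $\log^*k$ grows very slowly, Theorems 1 and 2 are mainly structural, while Theorems 3 and 4 supply the constants. We have not tuned HEA or tested it numerically. Our model also assumes that $F$ does not change with the load. Congestion, and the exact budget constants for $\Gamma>1$, remain open.

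---

# E-Companion

## EC.1. Technical Supplements for Section 3

We begin with a bound for one batch.

**Lemma EC.1.** *Consider a $(b,t)$-batch on alternative $i$, with $F(t)>0$. Let $0<\zeta\le1$, $0<v<1$, and $\pi=\exp(-bF(t)\zeta^2/4)$.*

- *If $G_{i,t}(x)\le v-\zeta/2$, then $\Pr\{\hat G^{-1}(v)\le x\}\le\pi$.*
- *If $G_{i,t}(x)\ge v+\zeta/2$, then $\Pr\{\hat G^{-1}(v)>x\}\le\pi$.*

*Proof.* Condition on the number $N$ of arrivals. For $N\ge1$, we have $\hat G^{-1}(v)\le x$ if and only if $\hat G(x)\ge v$. Hoeffding's inequality therefore bounds either conditional probability by $e^{-N\zeta^2/2}$. This bound is trivial for $N=0$. Since $N$ is binomial and $1-e^{-z}\ge z/2$ on $[0,1]$,
$$\mathrm E\,e^{-N\zeta^2/2}=\big[1-F(t)(1-e^{-\zeta^2/2})\big]^b\le\pi.\qquad\square$$

**Proof of Proposition 1.** *Correctness.* Fix a set $\mathcal S^*$ of $m$ alternatives with the largest means, and put $y=\mu_{[m]}-\delta/2$. Call $i$ *$r$-plausible* if $G_{i,t_r}(y)\le1/2$. This is a deterministic property of the instance. For a $(b_r,t_r)$-batch, the bound in Lemma EC.1 is at most $\pi_r=e^{-L}w_{r+1}^{-4}$. For each $r$, consider four events.

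(a) *Some $i\in\mathcal S^*\cap A_r$ has low score at most $y$ in stage $r$.* Such an $i$ has $G_{i,t_r}(y)\le1/2-\zeta$, so the probability is at most $m\pi_r$.

(b) *Some $i\in C_r$ is not $r$-plausible but had low score above $y$ in stage $r$.* The expected number of such alternatives in $A_r$ is at most $k\pi_r$. Given the scores, each is nominated with probability at most $m/k_{r+1}$. The probability is therefore at most $m\pi_rw_{r+1}^3$.

(c) *Some $r$-plausible $i\in C_r$ has high score at most $y$ in its $(b_r,t_r)$ audit.* The probability is at most $m\pi_r$.

(d) *Some $i\in C_r$ has high score outside $(\mu_i-\delta/2,\mu_i+\delta/2]$ in that audit.* Because $t_r$ is separating, the probability is at most $2m\pi_r$.

Each bound applies Lemma EC.1 to fresh batches, conditionally on the preceding history. The total probability is at most
$$\sum_{r\ge s}m\pi_r(4+w_{r+1}^3)\le2me^{-L}\sum_{r\ge2}w_r^{-1}\le me^{-L}.$$

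Suppose that none of these events occurs. Let $r^*$ be the first stage that eliminates a member of $\mathcal S^*$. If there is no such stage, let $r^*=\bar r$; in that case $A_{\bar r+1}=\mathcal S^*$, because $k_{\bar r+1}=m$.

In both cases, excluding (a) implies that every member of $A_{r^*+1}$ had low score above $y$ in stage $r^*$. Excluding (b) then makes all members of $C_{r^*}$ $r^*$-plausible, and excluding (c) gives them $Z_i>y$. Hence every listed alternative has $Z_i>y$.

Excluding (d) gives $\mu_i-\delta/2<Z_i\le\mu_i+\delta/2$ for every nominee. Each listed alternative thus has $\mu_i>y-\delta/2=\mu_{[m]}-\delta$. Moreover, $\mu_i-\mu_j\ge\delta$ implies $Z_i>Z_j$, so the ranking is good.

*Time.* The definition of $\bar r$ and the condition $k>w_s^3$ give $w_{\bar r}^3<k$. Hence $\bar r<\log^*k$. The stages take time $\sum_rt_r$, and the audit takes time $\max_rt_r$.

*Budget.* Stage $r$ and its audit use $(k_r+m)b_r$ queries, where $b_r\le4\zeta^{-2}(L+5)w_r^2$. For $r>s$ we have $k_r\le k/w_r^3+m$. Using $w_{r+1}\ge2w_r$ and $k>(4m)^3$,
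$$\sum_{r=s}^{\bar r}(k_r+m)w_r^2\le2kw_s^2+k\sum_{r>s}w_r^{-1}+4mw_{\bar r}^2\le2kw_s^2+k+4mk^{2/3}\le4kw_s^2.\qquad\square$$

## EC.2. Technical Supplements for Section 4

**Proof of Lemma 1.** Assumption 1 holds by construction. If $\theta=0$, values and delays are independent.

If $\theta>0$, the function $p\mapsto\Pr\{X\in A,U\le p\}$ is affine on $[0,\theta]$ and on $[\theta,1]$. It is at most $p\Pr\{X\in A\}/\omega$ at $p=0$ and $p=1$, and also at $p=\theta$ because $h\le f_j/\omega$. The inequality therefore holds for all $p$. Since $\{D\le t\}=\{U\le F(t)\}$, Assumption 2 holds with $\Gamma=1/\omega$.

Now add $\varepsilon>0$ to every value returned by a planted alternative. Both assumptions still hold, and the good alternatives are exactly those in $\Pi$. Translation is continuous in $L^1$, and at most $B$ queries are issued. The law of the run therefore converges in total variation to its law under $P_\Pi$ as $\varepsilon\downarrow0$. The PGS on these instances converges to $P_\Pi\{\mathcal S=\Pi\}$. $\square$

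**Proof of Lemma 2.** Construct the run from the following independent inputs:

- the algorithm's private randomness;
- a uniform variable $U_{il}$ and a blank value for the $l$th query to each alternative $i$;
- for each $i$, a sequence $Y_{i1},Y_{i2},\dots$ with density $g_j$, where $j$ is the type of $i$.

Assign the $Y_{il}$ to the informative responses of $i$ in order of arrival, breaking ties by query index. This produces the correct law. Indeed, given the delays and the history, the values of informative responses that have not yet arrived are independent with density $g_j$.

Condition on $\Pi'=\Pi\setminus\{I\}$, so that $I$ is uniform on the other $k'$ alternatives. Let $P_0$ be the law in which only $\Pi'$ has type 1. For $i\notin\Pi'$, let $P_i=P_{\Pi'\cup\{i\}}$. The laws $P_0$ and $P_i$ differ only in the sequence $(Y_{il})_l$.

Let $\mathcal F^i_n$ be generated by $Y_{i1},\dots,Y_{in}$ and all inputs outside that sequence. Changing $Y_{il}$ for $l>n$ changes neither the arrival time of the $(n+1)$th informative response of $i$ nor the run before that time. Hence $E_i(n,N)$ and $S_i(n)$ belong to $\mathcal F^i_n$. On this $\sigma$-field, $dP_i/dP_0=\exp\sum_{l\le n}\ell(Y_{il})$. Splitting according to whether the sum exceeds $x$ gives
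$$P_i(A)\le\psi(n,x)+e^xP_0(A)\qquad\text{for all }A\in\mathcal F^i_n .$$
In any run, at most $B/N$ of the events $E_i(n,N)$ occur, and at most $m$ of the events $S_i(n)$ occur. Averaging over $i$ and then over $\Pi'$ proves both bounds. $\square$

**Proof of Proposition 2.** Take $s\ge1$ with $\theta+1/w_s<1$. Let $r_k=\log^*k-2$, and take $k$ so large that $r_k\ge s$ and $k'\ge k/2$. Put $M_{s-1}=0$ and, for $r\ge s$, $M_r=\lfloor\sqrt{w_r}\rfloor\ge\sqrt{w_r}/2$. We exclude three kinds of events.

(a) *$E_I(M_{r-1},M_r)$ occurs, for some $s\le r\le r_k$.* For $r=s$, Lemma 2 with $x=0$ gives the bound $4cw_s^{-1/2}$. For $r>s$, take $x=w_{r-1}/4$, so that $e^x=w_r^{1/4}$. The bound is then $4Jw_{r-1}^{-1/2}+4cw_r^{-1/4}$.

(b) *For some $r\ge s$ and some $l\le M_r$, we have $U_{Il}\in(\theta,\theta+1/w_r]$.* For each $r$, the probability is at most $M_r/w_r\le w_r^{-1/2}$.

(c) *$S_I(M_{r_k})$ occurs.* Since $w_{r_k+1}<k$, we have $M_{r_k}\le\sqrt{\log k}$. Lemma 2 with $x=\frac12\log k$ gives the bound $2J/\sqrt{\log k}+2m/\sqrt k$.

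The total probability is at most
$$(4c+4J+1)\sum_{r\ge s}w_r^{-1/4}+o(1),$$
uniformly over algorithms. Choose $s$ so that this is at most $\varepsilon$ for all large $k$.

Suppose that $I\in\mathcal S$ and that none of these events occurs. Let $\tau_r$ be the time at which the $(M_r+1)$th query is issued to $I$. Excluding (c) gives $R_I(T)>M_{r_k}$, so
$$0\le\tau_{s-1}\le\tau_s\le\dots\le\tau_{r_k}\le T.$$

Fix $r$ with $s\le r\le r_k$. Since $N_I(\tau_r)>M_r$, excluding (a) gives $R_I(\tau_r)>M_{r-1}$. Delays are positive, so these responses answer queries issued strictly before $\tau_r$, whose indices are at most $M_r$. At least one of them has index $l>M_{r-1}$, and that query was issued no earlier than $\tau_{r-1}$. It is informative, so excluding (b) gives $U_{Il}>\theta+1/w_r$. Therefore
$$\tau_r-\tau_{r-1}\ge Q(\theta+1/w_r).$$
Summing over $r$ contradicts the hypothesis on $T$. Thus $\mathbb P\{\mathcal S=\Pi\}\le\mathbb P\{I\in\mathcal S\}\le\varepsilon$. $\square$

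## EC.3. Technical Supplements for Section 5

**Proof of Theorem 1.** Statement 2 implies statement 1 by definition.

Suppose that statement 1 holds. Apply Lemma 1 and Proposition 2 with $\theta=0$ and with $\varepsilon$ equal to half the positive limit inferior. For some $s$ and all large $k$,
$$T_k\ge\sum_{r=s}^{\log^*k-2}Q(1/w_r)\ge\Lambda_{s+2}(k),$$
because the summands are nonincreasing. This is statement 3.

Suppose that statement 3 holds. Run HEA from index $s+1$, with $t_r=Q(1/w_r)$, $\zeta=(1-\Gamma\omega)/2$, and $L=\log(m/\alpha)$. By Observation 1, Proposition 1 applies for all large $k$. The budget is linear, the PGSR is at least $1-\alpha$, and the time is at most $\Lambda_{s+1}(k)+Q(1/w_{s+1})\le\Lambda_s(k)$. This is statement 2. $\square$

**Proof of Corollary 1.** Since $Q(p)=\int_0^\infty\mathbf 1\{F(t)<p\}\,dt$,
$$\sum_{r\ge1}Q(1/w_r)=\int_0^\infty\Big(\log^*\frac1{F(t)}-1\Big)^+dt .$$
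The integrand is nonincreasing and vanishes once $F(t)\ge1/e$. This proves the integral criterion.

If the series converges, then $\sup_k\Lambda_s(k)\to0$ as $s\to\infty$. If it diverges, then for large $k$ we have $\Lambda_s(k)=\Lambda_1(k)-\sum_{r=1}^{s-1}Q(1/w_r)$, and the subtracted sum is unbounded in $s$. Theorem 1 gives both conclusions. $\square$

**Proof of Theorem 2.** For part 1, choose $\theta\in(0,\omega)$ with $Q(\theta)>(1-\eta)Q(\omega)$. For any fixed $s$, the sum in Proposition 2 is at least $(\log^*k-s-1)Q(\theta)$, which eventually exceeds $T_k$. Lemma 1 and Proposition 2 give $\limsup_k\mathrm{PGS}^*\le\varepsilon$ for every $\varepsilon>0$.

For part 2, put $t=(1+\eta)Q(\omega)$. By continuity, $Q(p)\le t$ for some $p>\omega$, so $F(t)>\omega$. By Observation 1, $t$ is separating with $\zeta=(1-\omega/F(t))/2$. Run HEA with all timeouts equal to $t$, with $L=\log(m/\alpha)$, and with $s$ such that $1/w_s\le F(t)$. Proposition 1 applies, and the time is at most $(\bar r-s+2)t\le t\log^*k$.

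For part 3, choose $\theta<\omega$ with $Q(\theta)>T$. Only blank responses arrive by the deadline, so $\mathcal S$ is independent of $\Pi$. Lemma 1 completes the proof. $\square$

## EC.4. Technical Supplements for Section 6

Throughout this section, $\Gamma=1$. Given that at least $n$ values of a batch arrive, their average deviates from the mean by at least $\Delta$ in a specified direction with probability at most $\exp(-n\Delta^2/(2\sigma^2))$.

We use a standard deterministic fact about elimination. Give each member $i$ of a set $A$ a score $W_i\in[-\infty,\infty]$. Say that $i$ *undershoots* if $W_i<\mu_i-\Delta^-$ and *overshoots* if $W_i\ge\mu_i+\Delta^+$.

**Lemma EC.2.** *Retain the $K\ge m$ members of $A$ with the largest scores. Suppose that at most $K-m$ members of $A$ overshoot, and that no member of a fixed top-$m$ subset of $A$ undershoots. Then the $m$th largest mean falls by at most $\Delta^-+\Delta^+$. If also $K=m$ and $\Delta^-+\Delta^+\le\delta$, the score order is a good ranking.*

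*Proof.* Let $\nu$ be the $m$th largest mean in $A$. If the top-$m$ subset is retained, the first claim is clear. Otherwise, every retained score is at least $\nu-\Delta^-$. At least $m$ retained alternatives do not overshoot, and their means exceed $\nu-\Delta^--\Delta^+$.

If $K=m$, nothing overshoots and every retained score is at least $\nu-\Delta^-$. A retained alternative either belongs to the top-$m$ subset or has mean at most $\nu$, so it does not undershoot. For retained $i,j$ with $\mu_i-\mu_j\ge\delta$, it follows that $W_i\ge\mu_i-\Delta^-\ge\mu_j+\Delta^+>W_j$. $\square$

### EC.4.1. Proof of Theorem 3

*Impossibility.* Take $\theta=0$, fix $\Pi'$, and use the notation from the proof of Lemma 2. Whether a query is issued is independent of its own delay, and its answer can arrive by $T$ only if that delay is at most $T$. Hence $\sum_i\mathrm E_0R_i(T)\le BF(T)$.

The count $R_i(T)$ is a bounded stopping time for $(\mathcal F^i_n)_n$, and the output is measurable at that stopping time. Each observation has Kullback–Leibler divergence $1/u$. Write kl for binary relative entropy. Wald's identity and the data-processing inequality give
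$$\mathrm{kl}\big(P_0\{i\notin\mathcal S\},P_i\{i\notin\mathcal S\}\big)\le\mathrm E_0R_i(T)/u.$$
Let $q_0$ and $q_1$ be the averages of the two arguments over $i\notin\Pi'$. By convexity,
$$q_0\log\frac{q_0}{q_1}+(1-q_0)\log(1-q_0)\le\mathrm{kl}(q_0,q_1)\le\frac{ckF(T)}{uk'}.$$
Since $q_0\ge1-m/k'$, we obtain $q_1\ge\exp(-cF(T)/u-o(1))$ as $k\to\infty$, uniformly over algorithms. By Lemma 1, the worst-case error probability is at least $q_1$.

*Achievability.* Fix $0<\eta<\min\{1/4,T\}$. Since $F$ is explosive, $p=F(T-\eta)$ is positive.

By Proposition 1, HEA can be run with indifference parameter $\eta\delta$, with $L=c/u$, and with $s$ so large that it takes time at most $\eta$. On $K$ alternatives, with $K$ large, it then uses at most $C(c/u+5)K$ queries, where $C$ does not depend on $c$ or $m$. Choose $\rho\in(0,1)$ with $\rho C(1/u+5)\le\eta$.

First send every alternative a $(b,T-\eta)$-batch with $b=\lfloor(1-\eta)c\rfloor$. Its score is the average of the arrived values if at least $n=(1-\eta)pb$ arrive, and $+\infty$ otherwise. Retain $K=\lfloor\rho k\rfloor$ alternatives and run HEA on them. For $c\ge1$, this respects both the budget and the deadline.

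Take $\Delta^-=(1-2\eta)\delta$ and $\Delta^+=\eta\delta$. The undershoot probability is at most $\pi^-=\exp(-n(1-2\eta)^2/u)$. The overshoot probability is at most
$$e^{-n\eta^2/u}+\Pr\{\mathrm{Bin}(b,p)<n\},$$
which is below $\rho/2$ for large $c$. Scores are independent, so the probability of more than $K-m$ overshoots then tends to zero as $k\to\infty$, uniformly over instances.

By Lemma EC.2, the first step loses at most $(1-\eta)\delta$ in the $m$th largest mean. HEA loses at most a further $\eta\delta$ and supplies the ranking. Therefore
$$\limsup_k(1-\mathrm{PGSR}^*)\le m\pi^-+me^{-c/u}\le2m\pi^- .$$
As $c\to\infty$, $-c^{-1}\log\pi^-\to(1-\eta)^2(1-2\eta)^2F(T-\eta)/u$. Letting $\eta\downarrow0$ completes the proof. $\square$

### EC.4.2. Proof of Theorem 4

Write $\lambda_j=\log^{(j)}k$, with $\lambda_0=k$. Note that $T'>a$, so $F(T')>0$.

*Impossibility.* Take $\theta=0$ and $0<\eta<1/3$. For $1\le j\le d$, put
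$$n_j=\lfloor(1-2\eta)u\lambda_{d-j+1}\rfloor,\qquad x_j=(1-\eta)\lambda_{d-j+1}.$$
Then $e^{x_j}=\lambda_{d-j}^{1-\eta}$. Since $\int\ell g_1=1/u$, the law of large numbers gives $\psi(n_j,x_j)\to0$. By Lemma 2,
$$\mathbb P(E_I(n_j,n_{j+1}))\le o(1)+O(\lambda_d\lambda_{d-j}^{-\eta})\to0\quad(1\le j<d),$$
$$\mathbb P(S_I(n_d))\le o(1)+O(k^{-\eta})\to0 .$$
Because $I$ is uniform on $\Pi$ and $m$ is fixed, with probability tending to one none of these events occurs for any $i\in\Pi$. Assume this, and suppose that $\mathcal S=\Pi$.

Let $z_j=T-(d-j)a$, so that $z_d=T$, $z_1=T'$, and $0<z_0<a$. Every delay is at least $a$, which gives $R_i(z_{j+1})\le N_i(z_j)$. For $i\in\Pi$ we have $R_i(z_d)>n_d$. If $1\le j<d$ and $R_i(z_{j+1})>n_{j+1}$, then $N_i(z_j)>n_{j+1}$, and hence $R_i(z_j)>n_j$. Downward induction yields $R_i(T')>n_1$.

Queries answered by $T'$ were issued by $z_0$, before any response could arrive. Thus the set
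$$\mathcal H=\{i:N_i(z_0)>b\},\qquad b=\frac{(1-3\eta)u\lambda_d}{F(T')},$$
is independent of $\Pi$, and $|\mathcal H|\le B/b$.

For $i\notin\mathcal H$, we have $R_i(T')\le\#\{l\le b:D_{il}\le T'\}$. This count is binomial with mean at most $(1-3\eta)u\lambda_d$, and it is independent of $\Pi$. The probability that it exceeds $n_1$ for some $i\in\Pi$ tends to zero. Hence, uniformly over algorithms,
$$\mathbb P\{\mathcal S=\Pi\}\le\mathbb P\{\Pi\subseteq\mathcal H\}+o(1)\le\Big(\frac{\beta F(T')}{(1-3\eta)u}\Big)^m+o(1).$$
Apply Lemma 1 and let $\eta\downarrow0$.

*Achievability.* Fix $0<\rho<\min\{1,\beta F(T')/u\}$ and a small $\eta>0$. Choose $K_1=\lfloor\rho k\rfloor$ alternatives uniformly at random. They contain a fixed top-$m$ subset with probability tending to $\rho^m$.

Run $d$ elimination stages with the following parameters.

| Stage | Timeout $t_j$ | $\Delta_j^-$ | $\Delta_j^+$ |
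|---|---|---|---|
| $j=1$ | $T'-\eta$ | $\eta\delta$ | $(1-2\eta)\delta$ |
| $2\le j\le d$ | $a+\eta/d$ | $\eta\delta/(2d)$ | $\eta\delta/(2d)$ |

The timeouts sum to at most $T$, and the tolerances sum to at most $\delta$. Put
$$n_j'=\frac{2\sigma^2(1+2\eta)\lambda_{d-j+1}}{(\Delta_j^+)^2},\qquad b_j=\Big\lceil\frac{(1+\eta)n_j'}{F(t_j)}\Big\rceil,\qquad K_{j+1}=m+\lfloor k\lambda_{d-j}^{-1-\eta}\rfloor .$$
Stage $j$ sends a $(b_j,t_j)$-batch to each survivor. The score is the average if at least $n_j'$ values arrive, and $-\infty$ otherwise. The stage retains $K_{j+1}$ alternatives. For large $k$ these sizes are nonincreasing, and $K_{d+1}=m$.

Since $n_j'\to\infty$, each undershoot probability tends to zero. Each overshoot probability is at most $\lambda_{d-j}^{-1-2\eta}$. By Markov's inequality, more than $K_{j+1}-m$ alternatives overshoot with probability at most $\lambda_{d-j}^{-\eta}\to0$. Applying Lemma EC.2 at each stage gives $\mathrm{PGSR}\ge\rho^m-o(1)$, uniformly over instances.

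Each stage $j\ge2$ uses $K_jb_j=O(\lambda_{d-j+1}+k\lambda_{d-j+1}^{-\eta})=o(k)$ queries. The first stage uses
$$(1+o(1))\,\frac{\rho u(1+\eta)(1+2\eta)}{(1-2\eta)^2F(T'-\eta)}\,k\lambda_d$$
queries. For small $\eta$ and large $k$, the total is below $\beta k\lambda_d$. Letting $\rho$ increase to $\min\{1,\beta F(T')/u\}$ completes the proof. $\square$
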